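\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pl}{\mathbf{P}}
\newcommand{\DTML}{\texttt{DTML}}
\newcommand{\ts}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\depth}{depth}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Transfinite Modal Logic:\\ a Short Proof of the ``Finite'' Model Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang's transfinite modal logic weighs possibilities by infinite cardinals and ordinals, under the assumption that the infinite cardinals involved are regular. Its main theorem says that, over finitely many propositions and up to a fixed modal degree, every pointed model is equivalent in a strong sense to a tree with fewer than $\aleph_\omega$ worlds. We give a short, self-contained proof of the full theorem. We select a finite tree with cardinal weights from the model and rename all the weights by one increasing map. Under the same regularity assumption, a separate argument shows that every satisfiable formula has a model of size at most $\aleph_1$. This bound is optimal.
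\end{abstract}

\section{Introduction}

A modal operator can express that a statement holds in all but a negligible set of cases. Wang~\cite{Wang22} developed this reading into a semi-quantitative account of Bayesian reasoning. In the resulting logic $\DTML$, the formula $\Box\phi$ describes prior belief by comparing cardinalities of sets of successors. The formula $\boxbox\phi$ describes posterior belief by comparing ordinal sums taken over walks of length two. The semantics assumes that the infinite cardinals involved are regular. Wang supports this assumption with a ``finite'' model property~\cite[Theorem~14 and Corollary~15]{Wang22}: over finitely many propositions, a model can be compressed below $\aleph_\omega$ while preserving the formulae of bounded degree and certain counts of successors at the root.

Wang's proof, the only earlier one known to us, builds the small model by induction on the degree. At each step it divides the successors into finitely many classes, compresses one member of each, and reassembles the pieces. Since $\boxbox$ compares cardinals at adjacent levels, the alephs used in the pieces must be aligned with those used at the root. This is done by a case distinction on their indices and a four-stage choice of multiplicities. The final verification is left to the reader.

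We avoid the alignment altogether. We also divide successors into finitely many classes, but we record the \emph{actual} size of each class and shrink nothing until the selection is complete. By then only finitely many cardinals have been recorded. One increasing map moves them below $\aleph_\omega$ and preserves all comparisons between them, on whatever levels they occur. A single counting identity then verifies the construction.

The ingredients have precedents. The classes of successors are adapted from Wang's proof. Our one lemma condenses the ordinal arithmetic of~\cite[Theorems~5 and~8, Proposition~9]{Wang22}, and we prove it directly. Selection, unravelling and filtration are standard tools~\cite[Chapter~2]{BRV01}. That only the order of finitely many infinite cardinals matters is a familiar principle in logics of cardinality comparison~\cite{DHH20,BI23}. For modal logic with counting, Feng~\cite{Feng26} changes the weights of a weighted model while preserving comparisons, and then realizes the weights by copying worlds. The modalities there compare sets of immediate successors of one world, so the two-level problem posed by $\boxbox$ does not arise. Our proofs use no result from these works.

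Section~\ref{sec.not} fixes notation and Section~\ref{sec.dtml} recalls the logic. Section~\ref{sec.ord} removes the ordinals from its semantics, and Section~\ref{sec.fmp} proves Wang's theorem. Section~\ref{sec.one} is a supplement that the main proof does not need: still under the regularity assumption, it shows that the optimal bound for satisfying a single formula is $\aleph_1$. Section~\ref{sec.con} concludes.

\section{Notational Conventions}\label{sec.not}

We work in ZFC, with the following conventions.
\begin{itemize}
\item Cardinals are initial ordinals. Sums and products are ordinal operations in Sections~\ref{sec.dtml} and~\ref{sec.ord}, and cardinal operations afterwards.
\item For $\gamma\geqslant1$, $\log_{\aleph_\alpha}\gamma$ is the largest $\delta$ such that the ordinal power $\aleph_\alpha^\delta$ is at most $\gamma$. Thus it is $0$ for $1\leqslant\gamma<\aleph_\alpha$ and $1$ for $\gamma=\aleph_\alpha$.
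\item We use two basic properties of an infinite regular cardinal $\mu$: a subset of $\mu$ of size less than $\mu$ is bounded in $\mu$, and a sum of fewer than $\mu$ ordinals below $\mu$ is below $\mu$.
\end{itemize}

\section{Duplex Transfinite Modal Logic}\label{sec.dtml}

The language and semantics below are those of~\cite{Wang22}.

\begin{definition}[Language and Degree]
Over a non-empty set $\pl$ of propositions, the formulae of $\DTML$ are
\[
\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid\Box\phi\mid\boxbox\phi\qquad(p\in\pl),
\]
with $\top$ and $\bot$ as the usual abbreviations. Propositions have degree $0$, a Boolean combination has the largest degree of its components, $\deg(\Box\phi)=\deg(\phi)+1$, and $\deg(\boxbox\phi)=\deg(\phi)+2$.
\end{definition}

\begin{definition}[Models and Counts]
A Kripke model $\M=(S,R,V)$ consists of a non-empty set $S$, a relation $R\subseteq S\times S$ and a valuation $V:\pl\to\mathcal P(S)$. For $s\in S$ and $X\subseteq S$, put
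\[
R(s)=\{t:sRt\},\qquad \kappa_s(X)=|R(s)\cap X|,\qquad \kappa_s=|R(s)|,\qquad \mu_s=|\{(t,u):sRtRu\}|.
\]
A world is \emph{live} if it has a successor, and \emph{dead} otherwise. A pointed model $\M,s$ is \emph{tree-like} if $R$ is the parent--child relation of a tree with root $s$.
\end{definition}

\begin{assumption}[Regularity]\label{ass.reg}
In every model considered, each infinite $\mu_s$ is regular.
\end{assumption}

This is the only part of the standing regularity hypothesis~\cite[Assumption~1]{Wang22} that we need. It holds automatically in models with fewer than $\aleph_\omega$ worlds, and hence in all the models we construct.

\begin{definition}[Semantics]\label{def.sem}
Propositions and Boolean connectives are interpreted as usual. We write $\ts\phi$ for the set of worlds satisfying $\phi$, and abbreviate $\kappa_s(\ts\phi)$ to $\kappa_s(\phi)$, and likewise for other functions of sets.
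\begin{itemize}
\item If $\kappa_s$ is finite, $s\vDash\Box\phi$ iff $\kappa_s(\neg\phi)=0$. Otherwise, $s\vDash\Box\phi$ iff $\kappa_s(\phi)>\kappa_s(\neg\phi)$.
\item If $\mu_s$ is finite, $s\vDash\boxbox\phi$ iff $u\vDash\phi$ whenever $sRtRu$.
\item If $\mu=\mu_s$ is infinite, list the live successors of $s$ without repetition as $(t_i)_{i<\lambda}$, where $\lambda$ is a cardinal, and well-order each $R(t_i)$ in type $\kappa_{t_i}$. Let $\sigma_s(X)=\sum_{i<\lambda}\eta_i$, where $\eta_i$ is the order type of $R(t_i)\cap X$. Write $\beta\sim\gamma$ if $\beta=\gamma=0$, or if $\beta<\gamma\cdot\mu$ and $\gamma<\beta\cdot\mu$. Then
\[
s\vDash\boxbox\phi\iff\sigma_s(\phi)>\sigma_s(\neg\phi)\ \text{ and }\ \sigma_s(\phi)\not\sim\sigma_s(\neg\phi).
\]
\end{itemize}
\end{definition}

\section{Eliminating Ordinal Arithmetic}\label{sec.ord}

We restate the last clause in terms of cardinals. This also shows that it does not depend on the chosen well-orders.

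\begin{definition}[Rank]
For $s\in S$ and $X\subseteq S$, let
\[
D_s(X)=\{t\in R(s):\kappa_t(X)>0\},\qquad E_s(X)=\{t\in R(s):\kappa_t(X)=\mu_s\}.
\]
When $\mu_s$ is infinite, define
\[
r_s(X)=\begin{cases}
2&\text{if }|E_s(X)|=\mu_s,\\
0&\text{if }E_s(X)=\emptyset\text{ and }|D_s(X)|<\mu_s,\\
1&\text{otherwise.}
\end{cases}
\]
\end{definition}

\begin{lemma}\label{lm.rank}
If $\mu=\mu_s$ is infinite and regular, then $r_s(S)\geqslant1$, $r_s(X\cup Y)=\max\{r_s(X),r_s(Y)\}$, and
\[
s\vDash\boxbox\phi\iff r_s(\phi)>r_s(\neg\phi).
\]
\end{lemma}

\begin{proof}
The sum $\sigma_s(X)$ has length $\lambda\leqslant\mu$ and terms $\eta_i\leqslant\mu$, so it is at most $\mu^2$. Its nonzero terms correspond to $D_s(X)$, and its terms equal to $\mu$ correspond to $E_s(X)$. By regularity, $\sigma_s(X)<\mu$ iff $r_s(X)=0$. If $|E_s(X)|=\mu$, the terms equal to $\mu$ already sum to $\mu^2$. If not, their indices lie below some $\delta<\mu$. The terms from index $\delta$ onward then sum to at most $\mu$, since their partial sums of length less than $\mu$ are below $\mu$. In that case $\sigma_s(X)\leqslant\mu\cdot\delta+\mu<\mu^2$. So the ranks $0,1,2$ correspond to $\sigma_s(X)$ lying in $[0,\mu)$, $[\mu,\mu^2)$, $\{\mu^2\}$ respectively.

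As $|\sigma_s(S)|=\mu$, we get $r_s(S)\geqslant1$. The formula for $X\cup Y$ holds because $D_s$ and $E_s$ preserve binary unions and $\mu$ is infinite. In particular, $\sigma_s(\phi)$ and $\sigma_s(\neg\phi)$ are not both below $\mu$.

Finally, $\beta\cdot\mu=\mu$ for $1\leqslant\beta<\mu$. If $\mu\leqslant\beta<\mu^2$, then $\beta\leqslant\mu\cdot\delta$ for some $1\leqslant\delta<\mu$, so $\beta\cdot\mu=\mu^2$. Hence the $\sim$-classes in $[0,\mu^2]$ are $\{0\}$, $[1,\mu)$, $[\mu,\mu^2)$ and $\{\mu^2\}$, and the equivalence follows.
\end{proof}

\begin{example}
In~\cite[Example~4]{Wang22}, the root $s$ has $\aleph_0$ children, each with $\aleph_0$ children satisfying $p$ and one satisfying $\neg p$. Here $E_s(p)=D_s(\neg p)=R(s)$ and $E_s(\neg p)=\emptyset$. So $r_s(p)=2$, $r_s(\neg p)=1$, and $s\vDash\boxbox p$.
\end{example}

\section{``Finite'' Model Property}\label{sec.fmp}

\begin{definition}[Modal Equivalence~\cite{Wang22}]\label{def.meq}
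Pointed models $\M,s$ and $\N,w$ are \emph{$(k,\alpha,\beta)$-modal-equivalent} if:
\begin{enumerate}
\item[(i)] they satisfy the same formulae of degree at most $k$;
\item[(ii)] whenever $\deg(\phi)<k$, either $\kappa_s(\phi)=\kappa_w(\phi)=0$, or both counts are nonzero and $\log_{\aleph_\alpha}\kappa_s(\phi)=\log_{\aleph_\beta}\kappa_w(\phi)$.
\end{enumerate}
\end{definition}

The following is~\cite[Theorem~14]{Wang22}, except that we do not require $\M,s$ to be tree-like.

\begin{theorem}\label{th.fmp}
Let $\pl$ be finite, let $\M,s$ be a pointed model satisfying Assumption~\ref{ass.reg}, let $k\in\omega$, and let $\alpha$ be an ordinal with $\kappa_s\leqslant\aleph_\alpha$. There is $m\in\omega$ such that, for every integer $n\geqslant m$, $\M,s$ is $(k,\alpha,n)$-modal-equivalent to a tree-like pointed model $\N_n,w$ with fewer than $\aleph_\omega$ worlds.
\end{theorem}

\begin{proof}
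\emph{Selection.} The family $\F=\{\ts\phi:\deg(\phi)\leqslant k\}$ of subsets of $S$ is finite. This follows by induction on $k$, since $\pl$ is finite and $\ts\phi$ determines $\ts{\Box\phi}$ and $\ts{\boxbox\phi}$. For each $x\in S$, partition $R(x)$ into finitely many non-empty \emph{blocks} according to membership in the sets
\[
X,\quad D_x(X),\quad E_x(X)\qquad(X\in\F).
\]
Choose an element $t_C$ of each block $C$, and let $\nu_x=\sum_C|C|\cdot\kappa_{t_C}$, summed over the blocks of $R(x)$. Then
\begin{equation}\label{eq.nu}
\nu_x\text{ is finite if }\mu_x\text{ is finite, and }\nu_x=\mu_x\text{ otherwise.}
\end{equation}
Indeed, a nonzero term comes from a block inside $D_x(S)$, so both its factors are at most $\mu_x$. If $\mu_x$ is infinite, then $r_x(S)\geqslant1$ gives a block inside $E_x(S)$ or a block of size $\mu_x$ inside $D_x(S)$, and the term of that block equals $\mu_x$.

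Form a finite labelled tree $T$ of depth at most $k$. Its root has label $s$. A node of depth less than $k$ with label $x$ has one child for each block $C$ of $R(x)$. This child has label $t_C$ and \emph{weight} $|C|$.

\smallskip
\emph{Renaming.} Let $K$ consist of the finite cardinals, the weights in $T$, and $\aleph_\alpha$. List its infinite members as $\lambda_0<\dots<\lambda_l$, and define $m$ by $\lambda_m=\aleph_\alpha$. Given $n\geqslant m$, define $\pi$ on $K$ by
\[
\pi(j)=j\quad(j\in\omega),\qquad \pi(\lambda_i)=\aleph_{n-m+i}\quad(i\leqslant l).
\]
Then $\pi$ is strictly increasing and $\pi(\aleph_\alpha)=\aleph_n$. The sum and the product of two nonzero cardinals, not both finite, equal their maximum. So $K$ is closed under finite sums and products, and $\pi$ preserves them.

Build $\N_n$ by the same recursion as $T$, but give each block $C$ exactly $\pi(|C|)$ children labelled $t_C$ instead of one. Call the root $w$, and let each node satisfy the same propositions as its label. This tree has at most $\aleph_{n-m+l}<\aleph_\omega$ nodes.

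\smallskip
\emph{Verification.} Below, $v$ is a node of $\N_n$ and $x$ is its label. If $\depth(v)<k$ and $Y\subseteq R(x)$ is a union of blocks, then $|Y|\in K$ and, by additivity of $\pi$,
\begin{equation}\label{eq.count}
\text{exactly }\pi(|Y|)\text{ children of }v\text{ have their label in }Y.
\end{equation}
We show by induction on $\phi$ that
\begin{equation}\label{eq.truth}
\N_n,v\vDash\phi\iff\M,x\vDash\phi\qquad\text{whenever }\depth(v)+\deg(\phi)\leqslant k.
\end{equation}
The atomic and Boolean cases are immediate. Suppose that \eqref{eq.truth} holds for $\phi$, and let $\psi$ range over $\phi,\neg\phi,\top$. Taking $Y=R(x)\cap\ts\psi$ in \eqref{eq.count} gives
\begin{equation}\label{eq.kappa}
\kappa_v(\psi)=\pi(\kappa_x(\psi))\qquad\text{whenever }\depth(v)+\deg(\phi)<k.
\end{equation}
This proves \eqref{eq.truth} for $\Box\phi$, because $\pi$ preserves and reflects order, zero and finiteness.

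For $\boxbox\phi$, assume $\depth(v)+\deg(\phi)+2\leqslant k$, so that \eqref{eq.kappa} applies to the children of $v$. It gives
\[
\mu_v=\sum_C\pi(|C|)\cdot\pi(\kappa_{t_C})=\pi(\nu_x).
\]
It also shows that a child lies in $D_v(\psi)$ iff its label lies in $D_x(\psi)$. Hence $|D_v(\psi)|=\pi(|D_x(\psi)|)$ by \eqref{eq.count}. If $\mu_x$ is finite, then so is $\mu_v$ by \eqref{eq.nu}, and we are done: at both worlds $\boxbox\phi$ says that $D(\neg\phi)$ is empty. Otherwise \eqref{eq.nu} gives $\mu_v=\pi(\mu_x)$. By \eqref{eq.kappa}, a child then lies in $E_v(\psi)$ iff its label lies in $E_x(\psi)$, so $|E_v(\psi)|=\pi(|E_x(\psi)|)$ by \eqref{eq.count}. Therefore $r_v(\psi)=r_x(\psi)$, and Lemma~\ref{lm.rank} completes the induction.

At the root, \eqref{eq.truth} is condition~(i) of Definition~\ref{def.meq}. For $\deg(\phi)<k$, \eqref{eq.kappa} gives $\kappa_w(\phi)=\pi(\kappa_s(\phi))$. Condition~(ii) follows, since $\kappa_s(\phi)\leqslant\aleph_\alpha$ and $\pi$ is strictly increasing with $\pi(0)=0$ and $\pi(\aleph_\alpha)=\aleph_n$.
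\end{proof}

\begin{corollary}[{\cite[Corollary~15]{Wang22}}]\label{cor.fmp}
Under Assumption~\ref{ass.reg}, every satisfiable $\DTML$ formula has a model with fewer than $\aleph_\omega$ worlds.
\end{corollary}

\begin{proof}
If $\M,s\vDash\phi$, restrict $\pl$ to the propositions in $\phi$ and apply Theorem~\ref{th.fmp} with $k=\deg(\phi)$ and any $\aleph_\alpha\geqslant\kappa_s$. Interpret the other propositions arbitrarily.
\end{proof}

\begin{remark}
The finite tree $T$ depends on neither $\alpha$ nor $n$. These parameters only prescribe one value of $\pi$, which is why no case distinction on them is needed. The proof also yields more than condition~(ii): by \eqref{eq.kappa}, all comparisons between the counts $\kappa_s(\phi)$ with $\deg(\phi)<k$ are preserved, and the finite counts among them are unchanged.
\end{remark}

\section{The Optimal Bound for a Single Formula}\label{sec.one}

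If we only want to satisfy a formula, we may give each world an extra successor that is negligible for $\Box$ but decides $\boxbox$. This leads to a second proof of Corollary~\ref{cor.fmp}, with a better bound.

\begin{theorem}\label{th.one}
Under Assumption~\ref{ass.reg}, every satisfiable $\DTML$ formula has a model with at most $\aleph_1$ worlds.
\end{theorem}

\begin{proof}
In their infinite cases, $\Box\phi$ says that $\kappa_s(\neg\phi)<\kappa_s$, and $\boxbox\phi$ says that $r_s(\neg\phi)<r_s(S)$, by Lemma~\ref{lm.rank}. Each of these conditions on the set $\ts{\neg\phi}$ holds of a finite union iff it holds of every member. So both modalities commute with finite conjunctions, including the empty one. The same is clear in their finite cases.

Let $\chi$ be satisfied in $\M$, and let $\Sigma$ be the set of subformulae of $\chi$ and of $\Box\bot$. Agreement on $\Sigma$ divides $S$ into finitely many classes, called \emph{types}. For each type $c$ choose $x_c\in c$ and a formula $\tau_c$ with $\ts{\tau_c}=c$. Define sets of types
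\[
A(c)=\{a:x_c\nvDash\Box\neg\tau_a\},\qquad B(c)=\{b:x_c\nvDash\boxbox\neg\tau_b\}.
\]
In $\M$, each $\phi\in\Sigma$ is equivalent to the conjunction of those $\neg\tau_a$ with $x_a\nvDash\phi$. Hence
\begin{equation}\label{eq.AB}
\begin{aligned}
x_c\vDash\Box\phi&\iff x_a\vDash\phi\text{ for all }a\in A(c),\\
x_c\vDash\boxbox\phi&\iff x_b\vDash\phi\text{ for all }b\in B(c).
\end{aligned}
\end{equation}
Taking $\phi=\bot$, we see that $A(c)=\emptyset$ iff $x_c$ is dead, and that $B(c)=\emptyset$ iff all successors of $x_c$ are dead. In the latter case $x_c\vDash\Box\Box\bot$. Using \eqref{eq.AB} with $\phi=\Box\bot$ as well, we obtain
\begin{equation}\label{eq.dead}
A(c)=\emptyset\ \Longrightarrow\ B(c)=\emptyset\ \Longrightarrow\ A(a)=\emptyset\text{ for all }a\in A(c).
\end{equation}

For each type $c$, let $\N$ have worlds $(c,\xi)$ for $\xi<\omega_1$ and one further world $h_c$. The successors of $(c,\xi)$ are the members of $A(c)\times\omega$, together with $h_c$ if $B(c)\neq\emptyset$. The successors of $h_c$ are the members of $B(c)\times\omega_1$. Give $(c,\xi)$ and $h_c$ the propositions true at $x_c$. It suffices to show, by induction on $\phi\in\Sigma$, that $v=(c,\xi)$ satisfies $\phi$ iff $x_c$ does. Only the modal cases need checking, and in each we match the right side of \eqref{eq.AB}.

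If $A(c)=\emptyset$, then $v$ is dead by \eqref{eq.dead} and satisfies $\Box\phi$. Otherwise $\kappa_v=\aleph_0$. Then $v\vDash\Box\phi$ iff only finitely many successors falsify $\phi$, that is, iff $x_a\vDash\phi$ for all $a\in A(c)$.

If $B(c)=\emptyset$, then $\mu_v=0$ by \eqref{eq.dead}, so $v\vDash\boxbox\phi$. Otherwise $v$ has countably many successors, and $h_c$ is the only one with uncountably many successors of its own. So $\mu_v=\aleph_1$, and $r_v(X)$ is $1$ if $\kappa_{h_c}(X)=\aleph_1$ and $0$ if not. Thus $v\vDash\boxbox\phi$ iff $\kappa_{h_c}(\neg\phi)<\aleph_1$, that is, iff $x_b\vDash\phi$ for all $b\in B(c)$.
\end{proof}

\begin{proposition}
Let $\theta=\Box\Box p\land\neg{\boxbox p}$. The formula $\theta\land\Box\theta$ has a model of size $\aleph_1$, but no finite or countable model.
\end{proposition}

\begin{proof}
Take $\aleph_0$ worlds satisfying $p$, each of which sees all of them and one further world $h$. Let $h$ see $\aleph_1$ dead worlds falsifying $p$. Each of the first $\aleph_0$ worlds satisfies $\Box p$ and $\neg{\boxbox p}$, hence $\theta$, and hence $\Box\theta$.

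Now consider a model with at most $\aleph_0$ worlds. Suppose that $x\vDash\Box\Box p$ and $\kappa_x$ is finite, so that every successor of $x$ satisfies $\Box p$. If $\mu_x$ is finite, then $x\vDash\boxbox p$ directly. If $\mu_x=\aleph_0$, then $D_x(\neg p)$ is finite and $E_x(\neg p)$ is empty, so $x\vDash\boxbox p$ by Lemma~\ref{lm.rank}. Thus every world satisfying $\theta$ has $\aleph_0$ successors.

If $s\vDash\theta\land\Box\theta$, then $\kappa_s=\aleph_0$ and all but finitely many successors of $s$ satisfy $\theta\land\Box p$. So $\mu_s=\aleph_0$, and these successors lie in $E_s(p)\setminus E_s(\neg p)$. Hence $r_s(p)=2>r_s(\neg p)$ and $s\vDash\boxbox p$, contradicting $s\vDash\theta$.
\end{proof}

\begin{remark}
Theorem~\ref{th.one} does not replace Theorem~\ref{th.fmp}. The world $h_c$ may satisfy a formula that no successor of $x_c$ satisfies, so the construction need not respect condition~(ii) of Definition~\ref{def.meq}.
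\end{remark}

\section{Conclusions}\label{sec.con}

Under the regularity assumption and over finitely many propositions, a finite tree with cardinal weights records the behaviour of a pointed model up to a given degree. The infinite weights matter only through their order, so renaming them proves Wang's theorem in full. For satisfying a single formula, under the same assumption, $\aleph_1$ worlds always suffice and are sometimes necessary.

\end{document}
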